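# Griffin-Lim stagnation needs spectral holes: An error bound for fixed points in STFT phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Griffin-Lim algorithm and its accelerated variants can stop at points that do not solve the phase retrieval problem. Their convergence theory singles out the set $D$ of coefficient vectors that vanish at a position where the measured magnitude does not. We ask how wrong a fixed point can be if it keeps away from $D$. For the Short Time Fourier transform with a Gaussian window and redundancy $R$, we prove that a fixed point retaining a fraction $1/K$ of every measured magnitude has relative error $O(K\log(eK)/\sqrt R)$, uniformly in the signal and its length. The order in $R$ is optimal for every $K>1$, and the growth in $K$ is optimal up to the logarithm. Consequently, for each relaxation parameter in $(1/2,1)$, the Relaxed Averaged Alternating Reflections algorithm can come to rest only at points with error $O(R^{-1/2})$. For parameters up to $1/2$ this is false. The main tool is a quantitative Liouville theorem for a quotient of two transforms that is bounded only on the sampling lattice.

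## I. Introduction

In audio processing and imaging, a signal often has to be recovered from the magnitudes of its *Short Time Fourier transform* (STFT). The usual iterative methods are the *Griffin-Lim algorithm* (GLA) [2] and its inertial version, the *Fast Griffin-Lim algorithm* (FGLA) [3]. Nenov, Nguyen, Balazs and Boţ [1] proved convergence results for FGLA and for a further extension, the *Accelerated Griffin-Lim algorithm* (AGLA). Their analysis treats separately a singular set $D$, on which the projection onto the measured magnitudes is not unique. It does not address the quality of the limit.

In this work we show that the distance to $D$ controls this quality. Suppose that the window is Gaussian, that the data $s$ are the STFT magnitudes of a signal, and that a fixed point $c$ satisfies $|c_i|\ge s_i/K$ for all $i$, where $K\ge1$. Then

$$
\frac{\||c|-s\|}{\|s\|}\le A\,\frac{K\log(eK)}{\sqrt R},
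$$

where $R$ is the redundancy and $A$ is an absolute constant. Thus a poor limit at high redundancy must contain a *hole*, a coefficient far below its measured magnitude. We assume nothing about the signal, the initialization or the stability of the fixed point.

The result also applies to *Relaxed Averaged Alternating Reflections* (RAAR) [4], which oscillated in the experiments of [1] while AGLA settled. For relaxation parameters above $1/2$, the reconstructions at its fixed points have no holes. We deduce a lower bound on the steps of RAAR, valid as long as its error exceeds a multiple of $R^{-1/2}$.

A link between stagnation and zeros of the Fourier transform was observed by Fienup and Wackerman [5]. Luke [4] described the fixed points of RAAR for convex sets. Chen [6] showed that in phase retrieval they correspond to critical points satisfying a threshold inequality, so that a larger parameter discards more critical points. Fannjiang and Zhang [7] proved for a related splitting, in a range of step sizes, that fixed points with a nonexpansive Jacobian are solutions. Local convergence of RAAR is studied in [8]. We know of no earlier error bound that covers all fixed points of RAAR and tends to zero with the redundancy.

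On the analytic side, the closest result is due to Grohs, Liehr and Rathmair [9]: a Gabor transform dominated by a multiple of the transform of the Gaussian on a sampling set is itself such a multiple. We need an arbitrary dominating transform. The quotient then has poles between the samples, and it need not be constant. The use of this quotient together with Jensen's formula is familiar from the stability theory in [10].

## II. The Phase Retrieval Problem

We use the notation of [1]. For an injective $T\in\mathbb C^{M\times L}$ and data $s=|Tx|\ne0$, let $C_1$ be the range of $T$ and let $C_2=\{c:|c|=s\}$. The projections are $P_{C_1}=TT^\dagger$ and $(P_{C_2}(c))_i=s_ic_i/|c_i|$, with the value $s_i$ if $c_i=0$. We define the relative error, the residual and the margin of $c$ by

$$
\varepsilon(c)=\frac{\||c|-s\|}{\|s\|},\qquad
\operatorname{res}(c)=\frac{\|P_{C_1}(P_{C_2}(c))-c\|}{\|s\|},\qquad
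\kappa(c)=\min\Big\{1,\min_{s_i\neq0}\frac{|c_i|}{s_i}\Big\}.
$$

The singular set is $D=\{c:\kappa(c)=0\}$, and $P_{C_2}$ is continuous outside $D$. The quality measure of [1] is $\mathrm{SSNR}=-10\log_{10}\varepsilon$.

We call $c$ a *fixed point* if $\operatorname{res}(c)=0$. In that case $\|c\|^2=\langle s,|c|\rangle$, and hence $\varepsilon(c)^2\le1-\kappa(c)$. This elementary bound does not improve with the redundancy.

We now specify $T$. Let the hop size $h$ and the number of bins $b$ divide $L$. Assume $R=b/h\ge4$ and put $\sigma=\sqrt{hb}$. Extending $x\in\mathbb C^L$ periodically, define

$$
Vx(z)=\sum_{l\in\mathbb Z}x(l)\,e^{-\pi(l/\sigma-\xi)^2}e^{-2\pi i\omega l/\sigma},\qquad z=\xi-i\omega .
$$

Let $\Lambda=R^{-1/2}(\mathbb Z+i\mathbb Z)$ and $X=\{0\le\xi<L/\sigma,\ 0\le\omega<\sigma\}$. Then $Tx$ is the restriction of $Vx$ to $\Lambda\cap X$. This is the finite STFT with the periodized Gaussian matched to the lattice, and $M=RL$.

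"Periodic" always refers to the periods $L/\sigma$ and $i\sigma$. We write $\|\cdot\|_X$ for the norm of $L^2(X)$ and $\|u\|_\Lambda^2=R^{-1}\sum_{\Lambda\cap X}|u|^2$. Integrals are taken with respect to area, and $B_r(w)$ is a closed disc. The letter $C$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

Let $\mathcal S$ be the space of smooth functions satisfying

$$
u(z+i\sigma)=u(z),\qquad u(z+L/\sigma)=e^{2\pi i(\operatorname{Im}z)L/\sigma}u(z).
$$

Put $\bar\partial_*u=\bar\partial u+\pi(\operatorname{Re}z)u$ and $\mathcal H=\{u\in\mathcal S:\bar\partial_*u=0\}$. For a scale $a\in[R^{-1/2},1/2]$ we use the local inner products

$$
\langle u,v\rangle_\zeta=\int_{\mathbb C}u(z)\overline{v(z)}\,G_a(z-\zeta)\,dz,\qquad G_a(z)=\frac{e^{-|z|^2/a^2}}{\pi a^2}.
$$

The next proposition collects facts that are standard in the theory of Fock spaces and finite Gabor frames [11], [12]. A proof with uniform constants is given in the appendix.

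**Proposition II.1.** *The following statements hold.*

(i) *$\mathcal H=\{Vx:x\in\mathbb C^L\}$. For $u\in\mathcal H$ and $\zeta\in\mathbb C$ there is an entire function $u_\zeta$ with $|u(z)|=|u_\zeta(z)|e^{-\pi|z-\zeta|^2/2}$, and*

$$
|u(\zeta)|\le\max_{B_a(\zeta)}|u_\zeta|\lesssim\|u\|_\zeta. \tag{1}
$$

(ii) *There is a linear map $\Pi:\mathcal S\to\mathcal H$ such that, with $Y(z)=e^{-\pi|z|^2/2}/(\pi|z|)$,*

$$
|\Pi u|\le e^{-\pi|\cdot|^2/2}*|u|,\qquad |u-\Pi u|\le Y*|\bar\partial_*u|. \tag{2}
$$

(iii) *For $u\in\mathcal H$ and $\zeta\in\mathbb C$,*

$$
\tfrac12\|u\|_\zeta^2\le\frac1R\sum_{z\in\Lambda}|u(z)|^2G_a(z-\zeta)\le\tfrac32\|u\|_\zeta^2. \tag{3}
$$

*In particular $\|u\|_\Lambda\asymp\|u\|_X$, and $T$ is injective.*

## III. The Algorithms

AGLA has parameters $\alpha,\beta\ge0$ and $\gamma>0$. It reduces to FGLA for $\gamma=1$, and to GLA if moreover $\alpha=0$.

**Algorithm 1 (AGLA).** Starting from $c_0\in\mathbb C^M$ and $t_0,d_0\in C_1$, iterate

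$$
\begin{aligned}
t_n&=(1-\gamma)d_{n-1}+\gamma P_{C_1}(P_{C_2}(c_{n-1})),\\
c_n&=t_n+\alpha(t_n-t_{n-1}),\qquad d_n=t_n+\beta(t_n-t_{n-1}).
\end{aligned}
$$

**Algorithm 2 (RAAR).** For $\lambda\in(0,1)$ and $c_0\in\mathbb C^M$, iterate

$$
c_{n+1}=\tfrac\lambda2\big(c_n+(2P_{C_1}-I)(2P_{C_2}(c_n)-c_n)\big)+(1-\lambda)P_{C_2}(c_n).
$$

Both algorithms return $T^\dagger$ applied to the last iterate. The following lemma is an approximate form of the fixed point condition in [6].

**Lemma III.1.** *Let $\kappa_\lambda=(2\lambda-1)/\lambda$.*

(i) *Let $\lambda>1/2$ and $K=1/\kappa_\lambda$. Let $(c_n)$ be generated by RAAR, and put $y_n=P_{C_1}(c_{n+1})$. Then*

$$
\max\Big\{\operatorname{res}(y_n),\ \frac{\|(s-K|y_n|)_+\|}{\|s\|}\Big\}\le\frac{2\|c_{n+1}-c_n\|}{(2\lambda-1)\|s\|}.
$$

(ii) *If $y$ is a fixed point without zero entries and $|y|>\kappa_\lambda s$, then RAAR has a fixed point whose projection onto $C_1$ is $y$.*

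*Proof.* Put $u=P_{C_2}(c_n)$ and $P^\perp=I-P_{C_1}$. The iteration reads

$$
c_{n+1}=P_{C_1}u+\lambda P^\perp c_n+(1-2\lambda)P^\perp u .
$$

Hence $y_n=P_{C_1}u$, and $\tilde y=(1-\kappa_\lambda)c_n+\kappa_\lambda u$ satisfies

$$
\lambda(y_n-\tilde y)=\big((1-\lambda)P_{C_1}+P^\perp\big)(c_{n+1}-c_n). \tag{4}
$$

If $\lambda>1/2$, then $K|\tilde y|\ge s$ and $P_{C_2}(\tilde y)=u$. Componentwise we therefore have $(s-K|y_n|)_+\le K|y_n-\tilde y|$ and $|P_{C_2}(y_n)-u|\le2K|y_n-\tilde y|$. Together with (4), this proves (i).

For (ii), take $c_n=(y-\kappa_\lambda P_{C_2}(y))/(1-\kappa_\lambda)$. This vector has the phases of $y$. Thus $y_n=\tilde y=y$, and (4) gives $c_{n+1}=c_n$. ∎

## IV. A Liouville Theorem on the Lattice

Fix $f,g\in\mathcal H$ with $f\ne0$. If $|g|\le K|f|$ on the whole plane, then $g/f$ is constant by Liouville's theorem. If the inequality holds only on $\Lambda$, one expects poles with residues of order $K/\sqrt R$, about one per unit area. To make this precise when zeros cluster, we replace $g/f$ by a local least squares coefficient. Define the smooth periodic functions

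$$
\Phi(\zeta)=\|f\|_\zeta^2,\quad
m(\zeta)=\frac{\langle g,f\rangle_\zeta}{\Phi(\zeta)},\quad
q(\zeta)=\frac{\|g\|_\zeta^2}{\Phi(\zeta)},\quad
Q(\zeta)=\frac{\|g-m(\zeta)f\|_\zeta^2}{\Phi(\zeta)}.
$$

The function $\nu=\pi+(1+\pi a^2)\,\partial\bar\partial\log\Phi$ serves as a smoothed density of the zeros of $f$. The following inequalities are proved in the appendix.

**Lemma IV.1.** *We have $\nu\ge0$ and*

$$
Q\le2a^2(1+\pi a^2)\,\partial\bar\partial q+4a^2q\nu,\qquad |\bar\partial m|^2\le Q\nu .
$$

Let $K\ge1$ and $\delta=Ka$. We allow a violation $v=(|g|-K|f|)_+$ of the inequality on $\Lambda$. Put $\Gamma=a^{-A_0/a^2}$, with an absolute constant $A_0\ge1$ chosen below, and define

$$
W(w)=\int_{\mathbb C}\frac{|f(z)|^2\,dz}{(1+|z-w|)^3}+\frac{\Gamma^2}{R}\sum_{z\in\Lambda}\frac{v(z)^2}{(1+|z-w|)^3}.
$$

This periodic function satisfies

$$
W(z)\le(1+|z-w|)^3W(w),\qquad |f|^2+|\nabla|f||^2+\Phi\lesssim W. \tag{5}
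$$

The bounds on $|f|$ and, almost everywhere, on its gradient follow from Cauchy's estimates for $f_w$. The bound on $\Phi$ then follows by convolution. Integration over $X$ and Proposition II.1(iii) give

$$
\|\sqrt W\|_\Lambda\asymp\|\sqrt W\|_X\lesssim\|f\|_\Lambda+\Gamma\|v\|_\Lambda. \tag{6}
$$

Finally, put

$$
P(w)=\max_{B_2(w)}|f|^2,\qquad \ell(w)=\min\Big\{\frac1a,\ \log\Big(e+\frac{W(w)}{P(w)}\Big)\Big\}\ge1 .
$$

We have $P\lesssim W$. Splitting the integral defining $\Phi$ at the boundary of $B_2(w)$ shows that $\Phi\lesssim P(w)+a^2W(w)$ on $B_1(w)$. Consequently

$$
P\ell^4\lesssim W,\qquad \ell(w)^2\max_{B_1(w)}\Phi\lesssim W(w). \tag{7}
$$

**Theorem IV.2.** *If $A_0$ is large enough, there are smooth periodic functions $m_r$, indexed by $r\in\{1,2,4,\dots\}$ with $r\le1/a$, such that $|m_r|+r|\nabla m_r|\lesssim K$ and, at every point,*

$$
|\bar\partial m_1|\lesssim\delta\ell,\qquad
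|m_r-m_1|\lesssim\delta(r+\ell),\qquad
|\nabla m_r|\lesssim\delta\Big(\log\frac e{ar}+\ell\Big), \tag{8}
$$

$$
|g-m_1f|\lesssim\delta\sqrt W. \tag{9}
$$

*Proof.* Let $E(\zeta)=R^{-1}\sum_{z\in\Lambda}v(z)^2G_a(z-\zeta)$. By (3) and the definition of $W$,

$$
\|g\|_\zeta^2\le6K^2\Phi(\zeta)+4E(\zeta),\qquad E\lesssim a^{-2}\Gamma^{-2}W\le a^2W. \tag{10}
$$

Call $w$ *regular* if $\ell(w)<1/a$.

**Step 1: If $w$ is regular, then $q\le10K^2$ on $B_{2/a}(w)$.** Let $\zeta$ lie in this disc, and put $\mathcal M(r)=\max_{B_r(\zeta)}|f_\zeta|^2$. Regularity and (5) give

$$
\mathcal M(4/a)\ge P(w)\ge e^{-1/a}W(w),\qquad \mathcal M(8/a)\le e^{C/a^2}W(w).
$$

By Hadamard's three circles theorem,

$$
\log\frac{\mathcal M(4/a)}{\mathcal M(a)}\le\frac{\log(4/a^2)}{\log2}\,\log\frac{\mathcal M(8/a)}{\mathcal M(4/a)}\lesssim\frac{\log(1/a)}{a^2}.
$$

Thus (1) yields $\Phi(\zeta)\ge a^{C/a^2}W(w)$. On the other hand, $E(\zeta)\lesssim a^{-5}\Gamma^{-2}W(w)$. None of these constants depends on $A_0$. We fix $A_0$ so large that $E(\zeta)\le\Phi(\zeta)$, and the claim follows from (10).

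**Step 2: If $w$ is regular and $1\le r\le1/a$, then**

$$
\int_{B_r(w)}Q\lesssim\delta^2(r^2+\ell(w)),\qquad \int_{B_r(w)}|\bar\partial m|\lesssim\delta(r^2+\ell(w)). \tag{11}
$$

Choose $w'\in B_2(w)$ with $|f(w')|^2=P(w)$, so that $\Phi(w')\gtrsim P(w)$. The function

$$
U(z)=(1+\pi a^2)\log\Phi(z)+\pi|z-w'|^2
$$

satisfies $\partial\bar\partial U=\nu\ge0$. Since $B_{2r}(w)\subset B_{4r}(w')$, Jensen's formula and (5) imply

$$
\int_{B_{2r}(w)}\nu\lesssim\max_{|z-w'|=8r}U(z)-U(w')\lesssim r^2+\ell(w).
$$

Take a smooth cutoff $0\le\varphi\le1$ supported in $B_{2r}(w)$, equal to one on $B_r(w)$, with $\int|\partial\bar\partial\varphi|\lesssim1$. Multiply the bound on $Q$ in Lemma IV.1 by $\varphi$, integrate by parts, and use Step 1. This gives the first estimate in (11). The second follows from $|\bar\partial m|\le\sqrt{Q\nu}$ and the Cauchy-Schwarz inequality.

**Step 3: Construction of $m_r$ and proof of (8).** Let $\tilde m$ be the pointwise projection of $m$ onto $B_{4K}(0)$. Take a smooth radial probability density $\chi$ supported in $B_1(0)$, and put

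$$
\chi_r=r^{-2}\chi(\cdot/r),\qquad m_r=\tilde m*\chi_r .
$$

Then $|m_r|+r|\nabla m_r|\lesssim K$. This already proves (8) at points that are not regular, since there $\delta\ell=K$.

Let $w$ be regular. As $|m|^2\le q$, we have $\tilde m=m$ on $B_{2/a}(w)$. The first estimate in (8) follows from (11) with $r=1$. For the others, consider

$$
\phi_r=\frac1{\pi z}*(\chi_r-\chi_{2r}).
$$

This function is smooth and satisfies $\phi_r=r^{-1}\phi_1(\cdot/r)$. It vanishes outside $B_{2r}(0)$ by the mean value property. For $2r\le1/a$ we have $m_r-m_{2r}=\phi_r*\bar\partial m$ near $w$. Hence, at $w$, (11) gives

$$
|m_r-m_{2r}|+r|\nabla(m_r-m_{2r})|\lesssim\delta(r+\ell/r).
$$

Summing over the scales below $r$ gives the second estimate in (8). Summing the gradient bounds from $r$ up to the largest scale, at which the gradient is $O(\delta)$, gives the third.

**Step 4: Proof of (9).** The function $u=g-m_1f$ belongs to $\mathcal S$. By (7) and (8),

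$$
|\bar\partial_*u|=|f\bar\partial m_1|\lesssim\delta\sqrt W .
$$

In view of (2) and (5), it suffices to prove for every $w$ that

$$
\int_{B_1(w)}|u|\lesssim\delta\sqrt{W(w)}. \tag{12}
$$

If $w$ is not regular, then (1), (7) and (10) give $|u|\lesssim K\sqrt\Phi+\sqrt E\lesssim\delta\sqrt{W(w)}$ on $B_1(w)$.

If $w$ is regular, we apply (1) to $g-m(\zeta)f$ and to $f$, and obtain

$$
|u|\lesssim\sqrt\Phi\,\big(\sqrt Q+|m-m_1|\big).
$$

On $B_1(w)$, the difference $m-m_1$ is the convolution of $\bar\partial m$ with $\frac1{\pi z}-\frac1{\pi z}*\chi$. This kernel is integrable and supported in $B_1(0)$. By (11), the integral of $\sqrt Q+|m-m_1|$ over $B_1(w)$ is therefore $O(\delta\ell(w))$. Now (7) gives (12). ∎

## V. Error of the Fixed Points

Theorem IV.2 shows that $g$ is close to a slowly varying multiple of $f$. We now use the fixed point equation to show that the multiplier has modulus close to one.

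**Theorem V.1.** *There is an absolute constant $A\ge1$ with the following property. Let $s=|Tx|\neq0$, $K\ge1$ and $R^{-1/2}\le a\le1/2$. Suppose that $c\in C_1$ satisfies $\operatorname{res}(c)\le1$ and*

$$
\|(s-K|c|)_+\|\le a^{A/a^2}\|s\|. \tag{13}
$$

*Put $\mathcal E=K\log(eK)\,a+\sqrt{\operatorname{res}(c)}$. Then the following statements hold.*

(i) *$\varepsilon(c)\le A\mathcal E$. In particular, every fixed point $c\notin D$ satisfies*

$$
\varepsilon(c)\le A\,\frac{\log(e/\kappa(c))}{\kappa(c)\sqrt R}. \tag{14}
$$

(ii) *For $f=VT^\dagger c$ and $g=Vx$ there is a smooth periodic function $m_1$ with*

$$
\|g-m_1f\|_X+\|(|m_1|-1)f\|_X\le A\mathcal E\|g\|_X,\qquad
\|f\nabla m_1\|_X\le AKa\log(e/a)\|g\|_X .
$$

Part (ii) says that the transform itself is recovered approximately, up to a slowly varying factor of modulus close to one.

*Proof.* Normalize $\|s\|_\Lambda=1$ and take $A\ge A_0$. Then $f\ne0$ by (13). The bound on the residual gives $\|f\|_\Lambda\le2$ and $\varepsilon(c)\le3$. By (6), both norms of $\sqrt W$ are $O(1)$. Put

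$$
\delta=Ka,\qquad\delta_*=\delta\log(eK),\qquad\delta_1=\delta\log(e/a).
$$

Let $\eta\in(0,1)$ be a small absolute constant. Until it is fixed, all implied constants are independent of $\eta$. If $\delta_*>\eta$, the theorem holds with $m_1=1$ and $A\ge C/\eta$. We therefore assume $\delta_*\le\eta$. Since $\delta_1=\delta_*+\delta\log(1/\delta)$, we have $\delta_1^2\lesssim\delta_*$.

Take the functions $m_r$ of Theorem IV.2, and let $\rho$ be the largest power of two with $\delta\rho\le\eta$. Then $1\le\rho\le1/a$ and $a\rho\ge\eta/(2K)$, so (8) gives

$$
|\nabla m_\rho|\lesssim\eta^{-1}\delta_*\ell,\qquad |m_\rho-m_1|\lesssim\eta+\delta\ell. \tag{15}
$$

Put $H=(|m_1|-1)|f|$ and $d=\|H\|_\Lambda$. By (9),

$$
\|s-|f|-H\|_\Lambda\lesssim\delta. \tag{16}
$$

In particular $|\varepsilon(c)-d|\lesssim\delta$ and $d\lesssim1$. It remains to estimate $d$.

**Step 1: A test function.** Fix a smooth function $\theta:[0,\infty)\to\mathbb R$ with bounded derivative that is constant near zero, equals the logarithm on $[3/4,5/4]$, and satisfies

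$$
\tfrac12\le\frac{\theta(r)}{r-1}\le2\qquad(r\ne1).
$$

Let $\Omega=\{(y,y')\in\mathbb C^2:||y|-1|<1/4,\ |y-y'|<1/4\}$. On its closure, $|y'|\ge1/2$ and $|y/y'-1|\le1/2$. Hence $\operatorname{Arg}(y/y')$ extends from $\Omega$ to a smooth, real, compactly supported function $\theta_1$ on $\mathbb C^2$. The function $\theta(|y|)+i\theta_1(y,y')$ has bounded gradient and is holomorphic in $y$ on $\Omega$. Define

$$
\psi=\theta(|m_1|)+i\theta_1(m_1,m_\rho).
$$

**Step 2: The function $\psi f$ is close to $\mathcal H$.** By the chain rule, (8) and (15),

$$
|\bar\partial\psi|\lesssim\eta^{-1}\delta_*\ell+\delta_1\ell\,\mathbf 1_{\{(m_1,m_\rho)\notin\Omega\}} .
$$

Where $\delta_1\ell>\eta$, the last term is at most $\eta^{-1}\delta_1^2\ell^2\lesssim\eta^{-1}\delta_*\ell^2$. Where $\delta_1\ell\le\eta$, (15) gives $|m_\rho-m_1|<1/4$, provided $\eta$ is small. At such a point, $(m_1,m_\rho)\notin\Omega$ implies $|f|\le4|H|$. Using (7), we obtain in both cases

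$$
|f\bar\partial\psi|\lesssim\eta^{-1}\delta_*\sqrt W+\eta|H|. \tag{17}
$$

Let $[z]$ denote a point of $\Lambda$ nearest to $z$. Since $|\nabla H|\lesssim K\sqrt W$ almost everywhere and $|z-[z]|\le a$,

$$
|H(z)|\le|H([z])|+C\delta\sqrt{W(z)}. \tag{18}
$$

By (5), $Y*\sqrt W\lesssim\sqrt W$. Moreover, on $\Lambda$ the function $Y*|H([\cdot])|$ is a discrete convolution of $|H|$ with a kernel of $\ell^1$-norm $\|Y\|_{L^1}$. Since $\bar\partial_*(\psi f)=f\bar\partial\psi$, the estimates (2), (17) and (18) give

$$
\|\psi f-\Pi(\psi f)\|_\Lambda\lesssim\eta^{-1}\delta_*+\eta d. \tag{19}
$$

Also $|\psi f|\lesssim|H|+|f|$, and therefore $\|\Pi(\psi f)\|_\Lambda\lesssim1$.

**Step 3: Testing the fixed point equation.** Let $y=P_{C_2}(c)-c$. Then $\|y\|_\Lambda=\varepsilon(c)$ and $y\bar f=(s-|f|)|f|$ on $\Lambda\cap X$. By (16) and the choice of $\theta$,

$$
\operatorname{Re}\langle y,\psi f\rangle_\Lambda=\frac1R\sum_{\Lambda\cap X}(s-|f|)\,|f|\,\theta(|m_1|)\ge\tfrac12d^2-C\delta d .
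$$

The samples of $\Pi(\psi f)$ lie in $C_1$, and $\|P_{C_1}y\|_\Lambda=\operatorname{res}(c)$. Hence (19) gives

$$
|\langle y,\psi f\rangle_\Lambda|\le C\operatorname{res}(c)+C(d+\delta)(\eta^{-1}\delta_*+\eta d).
$$

Now fix $\eta$ so small that also $C\eta\le1/4$. The last two estimates imply $d^2\lesssim\delta_*d+\delta_*^2+\operatorname{res}(c)$, and thus $d\lesssim\mathcal E$.

This proves the first assertion of (i). For (14), take $K=1/\kappa(c)$ and $a=R^{-1/2}$. Statement (ii) follows from (9), (18) and the bound $|f\nabla m_1|\lesssim\delta_1\sqrt W$. ∎

The same proof allows noisy data. If $s\ne|Tx|$ and (13) holds with $|Tx|$ in place of $s$ on its left side, then (16) acquires the additional term $\|s-|Tx|\|/\|s\|$. We obtain $\varepsilon(c)\lesssim\mathcal E+\|s-|Tx|\|/\|s\|$.

We return to exact data and apply the theorem to the two algorithms.

**Corollary V.2.** *Let $(c_n)$ and $(t_n)$ be generated by AGLA, and suppose that $t_n-t_{n-1}\to0$. Then every cluster point $c^*$ of $(c_n)$ satisfies*

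$$
\kappa(c^*)\,\varepsilon(c^*)\le\frac{A\log(eR)}{\sqrt R}.
$$

The hypothesis holds in the parameter range of [1, Theorem IV.1], which includes FGLA with $0\le\alpha<1/2$.

*Proof.* We may assume $c^*\notin D$. We have

$$
\gamma\big(P_{C_1}(P_{C_2}(c_n))-c_n\big)=t_{n+1}-t_n-\big((1-\gamma)\beta+\gamma\alpha\big)(t_n-t_{n-1})\to0 .
$$

By continuity, $c^*$ is a fixed point. Use (14) if $\kappa(c^*)\ge R^{-1/2}$, and $\varepsilon(c^*)\le1$ otherwise. ∎

**Corollary V.3.** *Let $1/2<\lambda<1$, $K=\lambda/(2\lambda-1)$ and $A_\lambda=2AK\log(eK)$. Let $(c_n)$ be generated by RAAR, and put $y_n=P_{C_1}(c_{n+1})$. For every $n$ and every $a\in[R^{-1/2},1/2]$,*

$$
\varepsilon(y_n)>A_\lambda a\quad\Longrightarrow\quad\|c_{n+1}-c_n\|>\big(\lambda-\tfrac12\big)\,a^{A/a^2}\|s\| .
$$

*In particular, if $c_{n+1}-c_n\to0$, then $\varepsilon(y_n)\le A_\lambda/\sqrt R$ for all large $n$. At every fixed point of RAAR, the returned signal satisfies*

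$$
\mathrm{SSNR}\ge5\log_{10}R-10\log_{10}A_\lambda .
$$

*Proof.* Suppose that the lower bound on the step fails. By Lemma III.1(i), $y_n$ satisfies (13) and $\operatorname{res}(y_n)\le a^{A/a^2}\le a^2$. Theorem V.1 then gives $\varepsilon(y_n)\le A_\lambda a$. The remaining assertions follow with $a=R^{-1/2}$. ∎

## VI. Examples

We test the bounds on explicit fixed points. Take $h=1$, $b=R$ and $L=JR$, where $J$ is a positive integer. Let $N$ be an odd divisor of $R$, let $x_0$ be the indicator function of the multiples of $N$, and put

$$
x(l)=e^{2\pi i\omega_0l/\sigma}x_0(l),\qquad\omega_0\in(J\sqrt R)^{-1}\mathbb Z .
$$

Write $s=|Tx|$ and $s_0=|Tx_0|$. If $s_0$ has no zero entries, then

$$
c=\vartheta\,Tx_0,\qquad\vartheta=\frac{\langle s,s_0\rangle}{\|s_0\|^2}, \tag{20}
$$

is a fixed point for the data $s$.

Indeed, translation by $N$ and multiplication by $e^{2\pi il/N}$ act on coefficients as permutations with unimodular factors. They preserve $C_1$. The permutations also preserve $s$, because $x$ is an eigenvector of both operations. The signal $T^\dagger P_{C_2}(Tx_0)$ is therefore invariant under both, so it is a multiple of $x_0$. The inner product with $Tx_0$ identifies this multiple as $\vartheta$.

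**Proposition VI.1.** *Suppose that $N/\sqrt R$ is below a suitable absolute constant, and let $\omega_0=N/(J\sqrt R)$. Then (20) is a fixed point without zero entries, and*

$$
s\le\Big(1+C\frac NJ\Big)|c|,\qquad\varepsilon(c)\gtrsim\frac N{J\sqrt R}.
$$

*Proof.* Put $p=N/\sqrt R$, so that $\omega_0=p/J$. By Poisson summation, on the column $\xi=n/\sqrt R$ we have $ps_0=\Theta(\omega)$ and $ps=\Theta(\omega-\omega_0)$, where

$$
\Theta(\omega)=\Big|\sum_{j\in\mathbb Z}e^{-\pi(\omega-j/p)^2}e^{2\pi ijn/N}\Big| .
$$

This function has period $1/p$, so we consider $|\omega|\le1/(2p)$. With $q_0=e^{-\pi/p^2}$ and $Z=e^{2\pi\omega/p+2\pi in/N}$, Jacobi's triple product gives

$$
\Theta(\omega)=e^{-\pi\omega^2}\prod_{j\ge1}(1-q_0^{2j})\,|1+q_0^{2j-1}Z|\,|1+q_0^{2j-1}Z^{-1}| .
$$

Each factor containing $Z$ has the form $|1+ye^{\pm2\pi in/N}|$ with $0<y\le1$. Since $N$ is odd, such a factor is at least $1/N$. In particular $\Theta>0$. All but at most one of the numbers $y$ are at most $q_0$, and their sum is bounded. Replacing $\omega$ by $\omega-\omega_0$ changes each $y$ by $O(y/J)$ and multiplies $e^{-\pi\omega^2}$ by at most $e^{\pi/J}$. It follows that $s\le(1+CN/J)s_0$.

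The series gives $|\Theta(\omega-\omega_0)-\Theta(\omega)|\lesssim\omega_0e^{-\omega^2}$, and $\Theta\asymp1$ on $[-3,3]$. Hence $\|s-s_0\|\lesssim\omega_0\|s_0\|$ and $|\vartheta-1|\lesssim\omega_0$. This proves the first inequality.

For small $p$, the product shows that $|(\log\Theta)'(\omega)+2\pi\omega|\le1$ on $[-3,3]$. Thus $s/s_0\ge e^{\omega_0}$ for $\omega\in[1,2]$, while $s/s_0\le e^{-\omega_0}$ for $\omega\in[-2,-1]$. Whatever the value of $\vartheta$, we have $|s-\vartheta s_0|\gtrsim\omega_0s_0$ on one of these two bands. Together with its periodic translates, each band carries a fixed fraction of $\|s_0\|^2$. Hence $\varepsilon(c)\gtrsim\omega_0$. ∎

*Dependence on $R$ and $K$.* Given $K>1$, choose $N/J$ comparable to a small multiple of $K-1$. For all large multiples $R$ of $N$ we obtain fixed points with

$$
s<K|c|,\qquad\varepsilon(c)\gtrsim\frac{K-1}{\sqrt R}.
$$

Thus (14) has the optimal order in $R$, and for $K\ge2$ it is optimal up to the factor $\log(eK)$. By Lemma III.1(ii), the order $R^{-1/2}$ in Corollary V.3 is optimal for every $\lambda\in(1/2,1)$.

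*The threshold $\lambda=1/2$.* Take $N=J=1$, so that $x_0$ and $x$ are pure tones. Let $R\to\infty$ with $\omega_0\to\omega_*>0$. Convergence of Riemann sums gives $\vartheta\to e^{-\pi\omega_*^2/2}$ and $\varepsilon(c)^2\to1-e^{-\pi\omega_*^2}$. So there are fixed points outside $D$ with error arbitrarily close to one, at arbitrarily high redundancy. By Lemma III.1(ii), they yield fixed points of RAAR for every $\lambda\le1/2$.

*The tolerance in (13).* In the same example, $s/|c|$ tends to $e^{2\pi\omega_*\omega-\pi\omega_*^2/2}$. This exceeds $2$ only for $\omega\gtrsim1/\omega_*$. For small $\omega_*$ and large $R$ we therefore have

$$
\|(s-2|c|)_+\|\le e^{-1/(C\omega_*^2)}\|s\|,\qquad\varepsilon(c)\asymp\omega_* .
$$

Hence the tolerance $\exp(-Aa^{-2}\log(1/a))$ cannot be replaced by $\exp(-o(a^{-2}))$.

*The window.* The argument for (20) works with other windows. Take $N=J=1$ and the window whose discrete Fourier transform is $e^{-|k|/\sqrt L}$, where $|k|$ is the cyclic distance to zero. If $\omega_0\to1$ as $R\to\infty$, then $\vartheta\to2/e$. For large $R$ we have $s\le4|c|$, and yet $\varepsilon(c)^2\to1-4/e^2$. Theorem V.1 therefore does not extend to arbitrary windows.

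## VII. Conclusion

For the Gaussian STFT, the margin to the singular set bounds the error of every Griffin-Lim fixed point, uniformly in the signal and its length. At high redundancy, GLA, FGLA and AGLA can stagnate at a poor reconstruction only by forming holes. RAAR with $\lambda>1/2$ excludes such limits, and its steps stay bounded away from zero until the error is $O(R^{-1/2})$.

We do not prove that RAAR converges, and we do not claim that the fixed points of Section VI are attracting. The constant $A$ has not been evaluated, so the results give no numerical prediction at the redundancy $R=8$ used in [1]. Whether the factor $\log(eK)$ is necessary remains open.

## Appendix

*Proof of Proposition II.1.* (i) The equation $\bar\partial_*u=0$ says that $e^{\pi(\operatorname{Re}z)^2}u$ is entire. An entire function of period $i\sigma$ has a unique expansion

$$
\sum_{l\in\mathbb Z}x(l)\,e^{-\pi l^2/\sigma^2+2\pi lz/\sigma}.
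$$

The second relation defining $\mathcal S$ is then equivalent to $x(l+L)=x(l)$. Thus $V$ is a bijection onto $\mathcal H$.

The function $u_\zeta$ exists because $(\operatorname{Re}z)^2-|z-\zeta|^2/2$ is harmonic. With $\tau=\pi+a^{-2}$ we have

$$
|u(z)|^2G_a(z-\zeta)=\frac1{\pi a^2}|u_\zeta(z)|^2e^{-\tau|z-\zeta|^2}. \tag{21}
$$

Hence $\|u\|_\zeta^2\gtrsim a^{-2}\int_{B_{2a}(\zeta)}|u_\zeta|^2$, and (1) follows from the mean value inequality.

(ii) Put

$$
k(z,\zeta)=\exp\big(-\tfrac\pi2|z-\zeta|^2+i\pi\operatorname{Re}(z+\zeta)\operatorname{Im}(z-\zeta)\big),\qquad
\Pi u(z)=\int_{\mathbb C}k(z,\zeta)u(\zeta)\,d\zeta .
$$

The kernel is annihilated by $\bar\partial_*$ in $z$, and a change of variables shows that $\Pi u\in\mathcal S$. Thus $\Pi u\in\mathcal H$. Moreover $\bar\partial_\zeta k=\pi(z-\zeta+\operatorname{Re}\zeta)k$. The Cauchy-Pompeiu formula for $\zeta\mapsto k(z,\zeta)u(\zeta)$ gives

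$$
u(z)=\Pi u(z)+\frac1\pi\int_{\mathbb C}\frac{k(z,\zeta)\,\bar\partial_*u(\zeta)}{z-\zeta}\,d\zeta,
$$

which proves (2).

(iii) After a translation, the Schwartz function (21) has the form $|F|^2e^{-\tau|z|^2}$ with $F$ entire. For $w\in\mathbb C$ put $y=\pi iw/\tau$. In the Fock space with weight $e^{-\tau|z|^2}$, translation by $y$ is adjoint to multiplication by $e^{\tau\bar yz}$. Therefore

$$
\int|F|^2e^{-\tau|z|^2}e^{2\pi i\operatorname{Re}(z\bar w)}\,dz
=e^{-\tau|y|^2}\int F(z+y)e^{-\tau\bar yz}\,\overline{F(z)}\,e^{-\tau|z|^2}\,dz .
$$

By the Cauchy-Schwarz inequality, the modulus of this integral is at most $e^{-\pi^2|w|^2/(2\tau)}\|u\|_\zeta^2$. The dual lattice of $\Lambda$ is $\sqrt R(\mathbb Z+i\mathbb Z)$, and $\tau\le2R$. By Poisson summation, the middle term of (3) differs from $\|u\|_\zeta^2$ by at most

$$
\|u\|_\zeta^2\sum_{j\in\mathbb Z^2\setminus\{0\}}e^{-\pi^2|j|^2/4}\le\tfrac12\|u\|_\zeta^2 .
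$$

Integrating (3) over $\zeta\in X$ gives the norm equivalence. ∎

*Proof of Lemma IV.1.* Fix a point $\zeta_0$ and put $\mu=\langle zf,f\rangle_{\zeta_0}/\Phi(\zeta_0)$. Write

$$
G_a(z-\zeta)=e^{-|\zeta-\mu|^2/a^2}\,G_a(z-\mu)\,e^{2\operatorname{Re}((z-\mu)\overline{(\zeta-\mu)})/a^2}.
$$

The first factor cancels from $m$ and $q$, and it contributes $-a^{-2}$ to $\partial\bar\partial\log\Phi$. After its removal, the first derivatives of $\Phi$ vanish at $\zeta_0$, by the choice of $\mu$. With all functions, norms and inner products taken at $\zeta_0$, differentiation in $\zeta$ gives

$$
\begin{aligned}
\bar\partial m&=\frac{\langle(z-\mu)(g-mf),f\rangle}{a^2\Phi},\\
\partial\bar\partial\log\Phi&=\frac{\|(z-\mu)f\|^2}{a^4\Phi}-\frac1{a^2},\\
\partial\bar\partial q&=\frac{\|(z-\mu)g\|^2-q\|(z-\mu)f\|^2}{a^4\Phi}.
\end{aligned}\tag{22}
$$

Let $\tau=\pi+a^{-2}$. There is a zero-free solution $e_0$ of $\bar\partial_*e_0=0$ with

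$$
|e_0(z)|^2G_a(z-\zeta_0)=\frac\tau\pi e^{-\tau|z-\mu|^2},
$$

because this equation prescribes a harmonic function for $\log|e_0|+\pi(\operatorname{Re}z)^2$. The functions $e_j=e_0\,\tau^{j/2}(z-\mu)^j/\sqrt{j!}$ form an orthonormal basis of the space of solutions of $\bar\partial_*u=0$ with finite norm. They satisfy $\sqrt\tau(z-\mu)e_j=\sqrt{j+1}\,e_{j+1}$. Hence

$$
\mathcal N(u):=\sum_{j\ge0}j\,|\langle u,e_j\rangle|^2=\tau\|(z-\mu)u\|^2-\|u\|^2 ,
$$

and (22) becomes

$$
\frac{\mathcal N(f)}\Phi=a^2\nu,\qquad
\frac{\mathcal N(g)}\Phi=a^2(1+\pi a^2)\,\partial\bar\partial q+a^2q\nu. \tag{23}
$$

In particular $\nu\ge0$. We have $\operatorname{dist}(u,\mathbb Ce_0)^2\le\mathcal N(u)$ and $\operatorname{dist}(e_0,\mathbb Cf)=\operatorname{dist}(f,\mathbb Ce_0)/\|f\|$. Therefore

$$
\sqrt{Q\Phi}=\operatorname{dist}(g,\mathbb Cf)\le\operatorname{dist}(g,\mathbb Ce_0)+\|g\|\operatorname{dist}(e_0,\mathbb Cf)\le\sqrt{\mathcal N(g)}+\sqrt{q\,\mathcal N(f)} .
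$$

Squaring and inserting (23) gives the bound on $Q$.

Finally, expansion in the basis and the Cauchy-Schwarz inequality give

$$
|\langle(z-\mu)u,f\rangle|\le\tau^{-1/2}\|u\|\sqrt{\mathcal N(f)}\le a^2\|u\|\sqrt{\nu\Phi}.
$$

Taking $u=g-mf$ and using (22), we obtain $|\bar\partial m|\le\sqrt{Q\nu}$. ∎
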